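\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{Limits of Reparametrization and Regularization\\ for Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tucker decompositions are often computed by local search on a regularized least squares objective, and Frandsen and Ge showed that one such objective has no spurious local minima. We determine how much more can be gained by changing the objective. We allow every smooth parametrization of the tensors of the given rank and every smooth regularizer, provided that bounded tensors have bounded exact solutions. On each such objective, gradient descent needs $\Omega(\kappa^{3/2}\log(1/\delta))$ iterations to reduce the error by a factor $\delta$ for some tensor of condition number $\kappa$, even from arbitrarily accurate warm starts. A suitable split of the singular values between the core and the factors attains this bound. Each such objective also has a spurious local minimum or a saddle point of order at least four, while one extra unit of rank lowers the order to three. For a tree tensor network with $n$ nodes, the optimal exponent of $\kappa$ is $2-2/n$ and the optimal order is $n$.
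\end{abstract}

\section{Introduction}

The Tucker decomposition \cite{tucker} is a basic tool for compressing multiway data. It writes a tensor $T\in\R^{d\times d\times d}$ of multilinear rank $(r,r,r)$ as $S(A,B,C)$, with a core $S\in\R^{r\times r\times r}$ and factors $A,B,C\in\R^{r\times d}$. At large scale it is common to fit the core and the factors by gradient methods.

For low rank matrices this approach is well understood. With a regularizer that balances the two factors, every non-optimal critical point has a direction of negative curvature \cite{gjz}. Near the solution, gradient descent gains a constant factor every $O(\kappa)$ steps, where $\kappa$ is the condition number \cite{tu}. Frandsen and Ge \cite{fg} designed a balancing regularizer for Tucker decomposition and proved that all local minima are global. Furman et al.\ \cite{furman} extended this to minimum-norm local minima of tree tensor networks.

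The tensor results are weaker than the matrix results in two ways. First, these landscapes have high order saddle points, of order four in \cite{fg}. Levin, Kileel and Boumal \cite{lkb}, who introduced a general framework for smooth parametrizations, showed that the usual multilinear ones all lack the second order guarantee that matrices enjoy. The same holds for the desingularization of Gao, Peng and Yuan \cite{gpy}. Second, local convergence is slower. The best bound we know for gradient descent without preconditioning is $O(\kappa^2)$ steps, obtained by keeping the factors close to orthogonal \cite{hwz}. Scaled gradient descent removes the dependence on $\kappa$ \cite{tong}, using a preconditioner that is singular at rank deficient points.

In this paper we find the limits of what a better objective can do. We consider all objectives
\[
f_T(\theta)=\|\phi(\theta)-T\|_F^2+R(\theta),
\]
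where $\phi$ is a smooth map from a manifold onto the tensors of multilinear rank at most $(r,r,r)$, and $R\ge0$ is smooth. We only require that bounded targets have bounded solutions with $f_T=0$.

Our main result (Theorem~\ref{thm:rate}) is that the best local convergence time of gradient descent in this class is $\Theta(\kappa^{3/2})$. The lower bound holds for every $\phi$, every $R$, every smooth metric and every constant step size. The upper bound is attained by the ordinary parametrization, if each factor starts with the fourth roots of the singular values. In comparison, the balanced objective of \cite{fg} can need $\Omega(\kappa^3)$ steps (Section~\ref{sec:mainproof}).

The difficulty in the lower bound is that $\phi$ is arbitrary, so there is no core and there are no factors to work with. We use instead an identity among the entries of a low rank tensor. After a small correction, one entry is a product of four other entries divided by three more. At suitable tensors the four numerators vanish and the three denominators have size $1/\kappa$. Since $\phi$ has bounded fourth derivatives, one of the numerators must then have gradient $O(\kappa^{-3/4})$ as a function of $\theta$.

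The same identity controls saddle points. General purpose algorithms can escape third order saddle points, whereas finding a fourth order local minimum is NP-hard \cite{ag}. It is therefore natural to ask whether the order four in \cite{fg} can be lowered. Our second result (Theorem~\ref{thm:order}) says that it cannot, and that a single diagonal tensor is a hard instance for every objective in the class. The order does drop to three if the model may have rank $r+1$ (Theorem~\ref{thm:extra}).

We prove the first two results for all tree tensor networks. Both answers depend only on the number of nodes, as shown in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
Format & Optimal exponent of $\kappa$ & Optimal saddle order\\ \hline
Matrices & $1$ & $2$\\
Tucker, three modes & $3/2$ & $4$\\
Tucker, $k\ge3$ modes & $2k/(k+1)$ & $k+1$\\
Binary hierarchical Tucker, $k$ modes & $(2k-3)/(k-1)$ & $2k-2$\\
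Any tree with $n$ nodes & $2-2/n$ & $n$
\end{tabular}
\caption{Optimal values over all formulations in the sense of Definition~\ref{def}, for $2\le r<d$.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Tensor Networks and Basic Facts}

We write $\|\cdot\|$ for the Frobenius norm and $e_i$ for the standard basis vectors. Fix integers $2\le r<d$. Fix also a tree with $n\ge2$ nodes, none of degree two, whose $k$ leaves are the modes of $(\R^d)^{\otimes k}$. Set
\[
\alpha=2-2/n.
\]
Third order Tucker decomposition is the star with three leaves, for which $n=4$ and $\alpha=3/2$.

Deleting an edge $uv$ leaves a $u$-side and a $v$-side. Let $n_{uv}$ be the number of nodes on the $u$-side. Let $X_{(uv)}$ be the flattening of a tensor $X$ whose rows are indexed by the modes on the $u$-side. We write $\V$ for the set of tensors for which all these flattenings have rank at most $r$. If all the ranks equal $r$, then $X$ has \emph{full rank}, and we put
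\[
\sigma(X)=\min_{uv}\sigma_r(X_{(uv)}),\qquad \kappa(X)=\|X\|/\sigma(X).
\]

A \emph{network} $W$ consists of a tensor $W_v$ for each node $v$. It has one bond index in $\{1,\dots,r\}$ for each edge at $v$, and also an outer index in $\{1,\dots,d\}$ if $v$ is a leaf. Contracting all bonds gives a tensor $\Phi(W)\in\V$. Conversely, every $X\in\V$ is the contraction of a network whose bond dimensions are the ranks of its flattenings. This follows by taking rank factorizations at one edge after another; see \cite{hackbusch}. For the star with three leaves we use the notation
\[
[S(A,B,C)]_{ijl}=\sum_{x,y,z}S_{xyz}A_{xi}B_{yj}C_{zl},
\]
and we write $S_{(i)}$ for the flattening along mode $i$.

Contracting only the $u$-side of $uv$ gives a matrix $Q_{uv}$ with $r$ columns. Let $E_v=\bigotimes_{u\sim v}Q_{uv}$, with an additional factor $I_d$ if $v$ is a leaf. Then
\[
\Phi(W)_{(uv)}=Q_{uv}Q_{vu}^\top,\qquad \Phi(W)=E_vW_v .
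\]
A \emph{gauge transformation} on $uv$ changes $W_u$ and $W_v$ so that $(Q_{uv},Q_{vu})$ becomes $(Q_{uv}g,Q_{vu}g^{-\top})$ for an invertible matrix $g$. It fixes $\Phi(W)$ and the matrices $Q$ of all other edges. To \emph{place a matrix $N$ on $uv$} means to replace the pairing $x^\top y$ on that bond, where $x$ comes from $u$ and $y$ from $v$, by $x^\top Ny$.

Our two upper bounds use a block decomposition. Given $X\in\V$, let $U_{uv}$ be the column space of $X_{(uv)}$. For a connected set of nodes $\Gamma$, let
\[
\E_\Gamma=\bigotimes_{v\in\Gamma,\ u\notin\Gamma,\ u\sim v}U_{uv}\ \otimes\bigotimes_{\text{leaves in }\Gamma}\R^d ,
\]
and let $\Proj_\Gamma$ be the orthogonal projection onto it. Each $\E_\Gamma$ contains $X$, and it is the whole space when $\Gamma$ is the whole tree. Suppose an edge $uv$ splits $\Gamma$ into $\Gamma_u$ and $\Gamma_v$. Grouping the factors by side gives $\E_\Gamma=F_u\otimes F_v$, with $U_{uv}\subseteq F_u$ and $U_{vu}\subseteq F_v$. Moreover $\E_{\Gamma_u}=F_u\otimes U_{vu}$ and $\E_{\Gamma_v}=U_{uv}\otimes F_v$. So for $T\in\V$ and $Z=T-X$, in suitable orthonormal bases of $F_u$ and $F_v$,
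\begin{equation}\label{eq:block}
(\Proj_\Gamma T)_{(uv)}=\begin{pmatrix}\Sigma+Z_{11}&Z_{12}\\ Z_{21}&Z_{22}\end{pmatrix}.
\end{equation}
Here $\Sigma$ holds the nonzero singular values of $X_{(uv)}$. The blocks $Z_{ab}$ represent $\Proj_\Gamma Z$, their first column represents $\Proj_{\Gamma_u}Z$, and their first row represents $\Proj_{\Gamma_v}Z$. The matrix \eqref{eq:block} has rank at most $r$, since it is a compression of $T_{(uv)}$.

\subsection{Optimization Problems}

\begin{definition}\label{def}
A \emph{formulation} consists of a finite dimensional Riemannian manifold $\M$, a smooth map $\phi:\M\to(\R^d)^{\otimes k}$ with values in $\V$, a smooth regularizer $R:\M\to[0,\infty)$, and a map $\iota:\V\to\M$ such that
\begin{enumerate}
\item $\phi(\iota(X))=X$ and $R(\iota(X))=0$ for all $X\in\V$;
\item $\iota$ maps every bounded set into a compact set.
\end{enumerate}
Its objective for a target $T\in\V$ is $f_T(\theta)=\|\phi(\theta)-T\|^2+R(\theta)$.
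\end{definition}

Smooth means $C^\infty$. The map $\iota$ turns an estimate $X$ of the target into a warm start, and it need not be continuous. Suppose that $\min f_T=0$ for all $T\in\V$ and that $f_0$ has compact sublevel sets. Then any choice of global minimizers is a valid $\iota$, because $f_0(\iota(X))=\|X\|^2$. In particular the objective of \cite{fg} is a formulation. So is the parametrization by a free core and orthonormal factors. The second condition excludes methods that are singular at rank deficient tensors, such as scaled gradient descent.

\emph{Gradient descent from $X$} is the iteration $\theta_0=\iota(X)$, $\theta_{j+1}=\theta_j-\eta\nabla f_T(\theta_j)$. On a curved manifold the step is taken with any smooth retraction. A smooth positive definite preconditioner on $\M$ amounts to another metric, so it is also covered.

Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the tree, on $r$ and $d$, and on the formulation.

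\section{Characterization of the Optimal Convergence Rate}

In this section we determine how fast gradient descent can converge near the solution.

\begin{theorem}\label{thm:rate}
\emph{(a)} For every formulation there are $c,C>0$ such that for every sufficiently large $\kappa$, some full rank target $T$ with $\kappa(T)=\kappa$ has the following property. For every step size $\eta>0$ and every even $j$, there are $X\in\V\setminus\{T\}$ arbitrarily close to $T$ from which gradient descent satisfies
\[
\|\phi(\theta_j)-T\|\ \ge\ c\,(1-C\kappa^{-\alpha})^j\,\|X-T\| .
\]
\emph{(b)} There are a formulation with $\phi=\Phi$ and $R=0$, and constants $c,\eta_0>0$, with the following property. Let $T$ have full rank, and put $\kappa=\kappa(T)$ and $\eta=\eta_0\|T\|^{-\alpha}$. From every $X\in\V$ with $\|X-T\|\le c\kappa^{-\alpha}\|T\|$, gradient descent satisfies
\[
\|\phi(\theta_j)-T\|\ \le\ (1-c\kappa^{-\alpha})^j\,\|X-T\|\qquad\text{for all }j.
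\]
\end{theorem}

Note that in (a) the step size may be tuned to the target. Throughout the section, let
\[
X_0=\sum_{i<r}e_i^{\otimes k}.
\]
The proof has five steps.

\medskip\noindent{\bf Correcting the entries} We define smooth functions $H$, $H_v$ and $H_{uv}$ near $X_0$ that satisfy $H\prod H_{uv}=\prod H_v$ on $\V$ (Lemma~\ref{lem:identity}).

\medskip\noindent{\bf Constructing hard targets} We give tensors $X_t$ with condition number $\Theta(t^{-2})$ at which every $H_v$ is $0$ and every $H_{uv}$ is $t^2$ (Lemma~\ref{lem:family}).

\medskip\noindent{\bf Finding a slow coordinate} Differentiating the identity $n$ times shows that some $H_v\circ\phi$ has a small gradient (Lemma~\ref{lem:slow}).

\medskip\noindent{\bf Linearizing the iteration} An error in this coordinate decays slowly, whatever the regularizer is (Lemma~\ref{lem:linear}).

\medskip\noindent{\bf Splitting the singular values} For the upper bound, each side of an edge receives a power of the singular values proportional to its number of nodes (Section~\ref{sec:split}).

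\subsection{Correcting the Entries}

We subtract a cross approximation of rank $r-1$ along every edge at once, so that each bond is left with rank one. Cross approximation is a standard tool for tensor networks \cite{ot}. For $r=2$ the resulting functions are close relatives of the tree cumulants of Zwiernik and Smith \cite{zs}.

Let $X=\Phi(W)$. For $i<r$, the $i$th \emph{pivot row} of $Q_{uv}$ is the row in which all modes on the $u$-side have index $i$. Let $P_{uv}\in\R^{r\times(r-1)}$ have the pivot rows as its columns. Fix also one leaf on the $u$-side. The \emph{probe row} $p_{uv}\in\R^r$ is the row in which that leaf has index $r$ and the other modes on the $u$-side have index $1$.

The matrix $M_{uv}=P_{uv}^\top P_{vu}$ is a submatrix of $X_{(uv)}$, and it equals $I$ when $X=X_0$. So for $X$ near $X_0$ we can define
\[
\Pi_{uv}=I-P_{vu}M_{uv}^{-1}P_{uv}^\top .
\]
The subtracted matrix is idempotent of rank $r-1$, so $\Pi_{uv}$ has rank one. Also $\Pi_{vu}=\Pi_{uv}^\top$. We use three quantities:
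\begin{itemize}
\item $H$ is the entry $(r+1,\dots,r+1)$ of the contraction with $\Pi_{uv}$ placed on every edge $uv$;
\item $H_{uv}=p_{uv}^\top\Pi_{uv}p_{vu}$;
\item $H_v$ is the contraction of $W_v$ with the vectors $\Pi_{vu}p_{uv}$ for $u\sim v$, with outer index $r+1$ if $v$ is a leaf.
\end{itemize}

\begin{lemma}\label{lem:identity}
These quantities depend only on $X$, and they extend to smooth functions on a neighborhood of $X_0$ in $(\R^d)^{\otimes k}$. For $X\in\V$ in this neighborhood,
\begin{equation}\label{eq:identity}
H(X)\prod_{\text{edges }uv}H_{uv}(X)=\prod_{\text{nodes }v}H_v(X).
\end{equation}
\end{lemma}

\begin{proof}
Each quantity is an entry of the contraction with $\Pi$ placed on some of the edges: on all edges, on one edge, or on the edges at $v$. Expand each $\Pi_{uv}$ into its two terms, and consider a summand in which the second term is chosen on the edge set $F$. Writing out the entries of the matrices $M_{uv}^{-1}$ cuts the network along $F$.

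If $uv\in F$, the component containing $u$ has its bond $uv$ contracted with a column of $P_{vu}$. This vector is the original $v$-side with all its outer indices fixed. Hence every component evaluates to an entry of $X$. So each quantity is a fixed polynomial in the entries of $X$ and of the matrices $M_{uv}^{-1}$. This formula is the smooth extension.

Since $\Pi_{uv}$ has rank one,
\[
H_{uv}\Pi_{uv}=(\Pi_{uv}p_{vu})(\Pi_{vu}p_{uv})^\top .
\]
Place this matrix on every edge and take the entry $(r+1,\dots,r+1)$. The left expression gives the left side of \eqref{eq:identity}. The right expression separates the nodes and gives the right side.
\end{proof}

\subsection{Constructing Hard Targets}

For $t>0$ and $\epsilon\in\R$, define a network whose nonzero entries are as follows.
\begin{itemize}
\item At a leaf, with the outer index written first, the entries $(i,i)$ for $i<r$ are $1$. The entry $(r,r)$ is $t$, and the entry $(r+1,r)$ is $\epsilon/t$.
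\item At any other node $v$, the entries $(i,\dots,i)$ for $i<r$ are $1$. So are the entries with exactly two indices equal to $r$ and all others equal to $1$. The entry $(r,\dots,r)$ is $\epsilon t^{-\deg v}$.
\end{itemize}
Call its contraction $X_{t,\epsilon}$. Put $X_t=X_{t,0}$ and $Y_t=\partial_\epsilon X_{t,\epsilon}|_{\epsilon=0}$. For third order Tucker decomposition,
\[
X_t=X_0+t^2(e_1\otimes e_r\otimes e_r+e_r\otimes e_1\otimes e_r+e_r\otimes e_r\otimes e_1).
\]

\begin{lemma}\label{lem:family}
As $t\to0$ we have $X_t\to X_0$, $\kappa(X_t)=\Theta(t^{-2})$ and $\|Y_t\|=O(1)$. For small $t$, and for all edges and nodes,
\[
H_{uv}(X_t)=t^2,\qquad H_v(X_t)=0,\qquad \langle\nabla H_v(X_t),Y_t\rangle=1 .
\]
\end{lemma}

\begin{proof}
Contract from the leaves inward. A node that is not a leaf receives at least two vectors. If they all equal $e_i$ with $i<r$, it passes on $e_i$. If one is $te_r$ and the others are $e_1$, it passes on $te_r$. Hence for every $\epsilon$ the pivot rows are $e_1,\dots,e_{r-1}$, the probe rows are $te_r$, and $\Pi_{uv}=e_re_r^\top$. This gives $H_{uv}(X_{t,\epsilon})=t^2$ and $H_v(X_{t,\epsilon})=\epsilon$, and the three equalities follow.

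Now let $\epsilon=0$, so that the network is polynomial in $t$. At a node that is not a leaf, a nonzero entry with one index $r$ has a second index $r$. By induction from the leaves, the last column of every $Q_{uv}$ is $O(t)$. In particular the bond index $r$ contributes nothing at $t=0$, so $X_t\to X_0$.

Dropping the last columns in $Q_{uv}Q_{vu}^\top$ shows that $\sigma(X_t)=O(t^2)$. The pivot and probe rows and columns select the submatrix $\mathrm{diag}(1,\dots,1,t^2)$ of each flattening, so $\sigma(X_t)\ge t^2$. Finally, node $v$ contributes to $Y_t$ a tensor of norm $t^{-\deg v}\prod_{u\sim v}\|Q_{uv}e_r\|=O(1)$.
\end{proof}

\subsection{Finding a Slow Coordinate}

\begin{lemma}\label{lem:slow}
Let $K\subseteq\M$ be compact. There is a constant $C$ such that for all small $t$ and all $\theta\in K$ with $\phi(\theta)=X_t$, some node $v$ satisfies
\[
\|D\phi(\theta)^\top\nabla H_v(X_t)\|\le Ct^{\alpha}.
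\]
\end{lemma}

\begin{proof}
Let $w_v=D\phi(\theta)^\top\nabla H_v(X_t)$. We may assume that all $w_v$ are nonzero. Let $\gamma$ be the geodesic from $\theta$ with unit velocity $\xi$. The tree has $n-1$ edges, so Lemmas~\ref{lem:identity} and~\ref{lem:family} give, for fixed $t$ and $s\to0$,
\[
H(\phi(\gamma(s)))=s^n\,t^{-2(n-1)}\prod_v\langle w_v,\xi\rangle+o(s^n).
\]
The function $H\circ\phi$ does not depend on $t$. It is smooth near the compact set of all $\theta\in K$ for which $\phi(\theta)$ lies in a small closed ball around $X_0$. Its $n$th derivatives along unit speed geodesics are therefore bounded on this set. So the coefficient of $s^n$ is $O(1)$, uniformly in $t$, $\theta$ and $\xi$.

The span of the $w_v$ has dimension at most $n$. By a union bound, with positive probability a random unit vector $\xi$ in this span satisfies $|\langle w_v,\xi\rangle|\ge c_n\|w_v\|$ for all $v$, where $c_n>0$ depends only on $n$. Hence $\prod_v\|w_v\|=O(t^{2(n-1)})$, and the smallest of the $n$ factors is $O(t^\alpha)$.
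\end{proof}

\subsection{Linearizing the Iteration}

A regularizer can add curvature in directions where the loss has little. The next lemma shows that this does not help when the starting point has zero regularizer.

\begin{lemma}\label{lem:linear}
Suppose that along a sequence $\epsilon\to0$ we have $\theta^\epsilon\to\theta^*$, $R(\theta^\epsilon)=0$, and $\phi(\theta^\epsilon)=T+\epsilon Y+o(\epsilon)$ with $Y\neq0$. Let $J=D\phi(\theta^*)$, and run gradient descent on $f_T$ with $\theta_0=\theta^\epsilon$. For each even $j$, the ratio $\|\phi(\theta_j)-T\|/\|\phi(\theta_0)-T\|$ has a limit $q_j$, and:
\begin{enumerate}
\item[(i)] $q_j\ge(1-2\eta\|J^\top Y\|^2/\|Y\|^2)^j$.
\item[(ii)] If $\langle Z,Y\rangle=1$, $\beta\ge4\|Y\|^2\|J^\top Z\|^2$ and $0<2\eta\beta\le1$, then $q_j\ge(1-2\eta\beta)^j/(4\|Y\|^2\|Z\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use coordinates that are orthonormal at $\theta^*$. Both $\theta^\epsilon$ and $\theta^*$ minimize $R$. So $\nabla R(\theta^\epsilon)=0$, and $\nabla^2R(\theta^*)=2N^\top N$ for some matrix $N$. Put
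\[
\tilde J=\begin{pmatrix}J\\N\end{pmatrix},\qquad y=\begin{pmatrix}Y\\0\end{pmatrix},\qquad G=\tilde J\tilde J^\top .
\]
We expand around $\theta^\epsilon$, so no bound on its distance from $\theta^*$ is needed. Uniformly for bounded $\xi$,
\[
\phi(\theta^\epsilon+\epsilon\xi)-T=\epsilon(Y+J\xi)+o(\epsilon),\qquad
\nabla f_T(\theta^\epsilon+\epsilon\xi)=2\epsilon\tilde J^\top(y+\tilde J\xi)+o(\epsilon).
\]
The metric and the retraction change a step only by $o(\epsilon)$. By induction, $\theta_j=\theta^\epsilon+\epsilon\xi_j+o(\epsilon)$ for each fixed $j$, where $\xi_0=0$ and $\xi_{j+1}=\xi_j-2\eta\tilde J^\top(y+\tilde J\xi_j)$. It follows that $y+\tilde J\xi_j=(I-2\eta G)^jy$, and so
\begin{equation}\label{eq:q}
q_j=\frac{\|Y+J\xi_j\|}{\|Y\|}\ge\frac{\langle y,(I-2\eta G)^jy\rangle}{\|y\|^2}.
\end{equation}
For even $j$, the function $x\mapsto(1-2\eta x)^j$ is convex and nonnegative. Since $\langle y,Gy\rangle=\|J^\top Y\|^2$, Jensen's inequality gives (i).

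For (ii), let $z=(Z,0)$, and let $P$ project onto the eigenspaces of $G$ with eigenvalue at most $\beta$. Then
\[
\|(I-P)z\|^2\le\frac{\langle z,Gz\rangle}{\beta}=\frac{\|J^\top Z\|^2}{\beta}\le\frac1{4\|Y\|^2}.
\]
So $\langle Pz,y\rangle\ge1/2$, which implies $\|Py\|\ge1/(2\|Z\|)$. The numerator on the right of \eqref{eq:q} is at least $(1-2\eta\beta)^j\|Py\|^2$.
\end{proof}

\subsection{Splitting the Singular Values}\label{sec:split}

We now define the warm start for the upper bound. Given $X\in\V$, take a network whose bond dimensions are the ranks of the flattenings. On each edge, take a compact singular value decomposition $X_{(uv)}=U\Sigma V^\top$ and apply the gauge transformation that makes
\[
Q_{uv}=U\Sigma^{n_{uv}/n},\qquad Q_{vu}=V\Sigma^{n_{vu}/n}.
\]
Pad the bonds with zeros to dimension $r$. We call the result a \emph{split network} of $X$. For third order Tucker decomposition, the factors are the matrices $\Sigma^{1/4}U^\top$.

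\begin{lemma}\label{lem:split}
Every entry of a split network of $X$ has absolute value at most $\|X\|^{1/n}$. If $X$ has full rank, then $\sigma_{\min}(E_v)\ge\sigma(X)^{1-1/n}$ for all $v$.
\end{lemma}

\begin{proof}
We have $\sum_{u\sim v}n_{uv}=n-1$, which gives the second claim. For the first, the bond indices of an entry of $W_v$ outside the padding select a singular value $s_u$ and a left singular vector of each $X_{(uv)}$. By $X=E_vW_v$, the entry times $\prod_us_u^{n_{uv}/n}$ is the contraction of $X$ with these vectors, and with a basis vector if $v$ is a leaf. This contraction has absolute value at most $s=\min_us_u$. So the entry is at most $s/s^{1-1/n}\le\|X\|^{1/n}$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:pl}
Let $X,T\in\V$ and $Z=T-X$. If $X$ has full rank and $\|Z\|\le\sigma(X)/2$, then
\[
\|Z\|^2\le2^{n-1}\sum_v\|\Proj_{\{v\}}Z\|^2 .
\]
\end{lemma}

\begin{proof}
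In \eqref{eq:block}, the block $\Sigma+Z_{11}$ is $r\times r$, and its least singular value is at least $\sigma(X)/2\ge\|Z_{12}\|$. The rank bound forces $Z_{22}=Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}$, so $\|Z_{22}\|\le\|Z_{21}\|$. Therefore
\[
\|\Proj_\Gamma Z\|^2\le2\|\Proj_{\Gamma_u}Z\|^2+2\|\Proj_{\Gamma_v}Z\|^2 .
\]
Apply this repeatedly, starting from the whole tree.
\end{proof}

\subsection{Proof of Main Theorem}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
By Sard's theorem, there is $s\in[1,2]$ such that $\|sX_0\|^2$ is a regular value of $\|\phi\|^2$. Replacing $(\phi,R,\iota)$ by $(\phi/s,R/s^2,\iota(s\,\cdot))$ only rescales targets and step sizes, so we may assume $s=1$. Take $T=X_t$ for small $t$. By Lemma~\ref{lem:family} and continuity, $\kappa(T)$ takes all sufficiently large values.

Let $K$ be a compact set containing $\iota(X)$ whenever $\|X-X_0\|\le1$. The gradient $2D\phi(\theta)^\top\phi(\theta)$ of $\|\phi\|^2$ does not vanish on $\phi^{-1}(X_0)$. By compactness, there is a constant $\eta_1$ such that for small $t$,
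\[
\|D\phi(\theta)^\top T\|^2\ge\|T\|^2/\eta_1\qquad\text{for all }\theta\in K\text{ with }\phi(\theta)=T.
\]

Suppose first that $\eta\ge\eta_1$. Start from $X=(1+\epsilon)T$, along a sequence $\epsilon\to0$ for which $\iota(X)$ converges in $K$. Lemma~\ref{lem:linear}(i) with $Y=T$ gives $q_j\ge1$.

Suppose now that $\eta<\eta_1$. Start from $X=X_{t,\epsilon}$, along a sequence for which $\iota(X)$ converges to some $\theta^*\in K$. Then $\phi(\theta^*)=X_t$. Let $v$ be the node given by Lemma~\ref{lem:slow} at $\theta^*$, and put $Y=Y_t$ and $Z=\nabla H_v(X_t)$. Both have norm $O(1)$, and $\langle Z,Y\rangle=1$. So for small $t$, Lemma~\ref{lem:linear}(ii) applies with $\beta=\Theta(t^{2\alpha})=\Theta(\kappa^{-\alpha})$. It gives $q_j\ge2c(1-C\kappa^{-\alpha})^j$ for some constants $c\le1/2$ and $C$.

In both cases the claim holds for all sufficiently small $\epsilon$ in the sequence.
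\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $\iota(X)$ be a split network of $X$. By Lemma~\ref{lem:split} this defines a formulation. Scaling tensors by $s$, networks by $s^{1/n}$ and $\eta$ by $s^{-\alpha}$ preserves split networks and the iteration, so assume $\|T\|=1$. Put $\mu=\sigma(T)^{1-1/n}$, so that $\mu^2=\kappa^{-\alpha}\le\sigma(T)$. Write $f=f_T$.

For $c\le1/3$ we have $\|X-T\|\le\sigma(T)/3$. By Lemma~\ref{lem:split}, $\sigma_{\min}(E_v)\ge2\mu/3$ at $\iota(X)$. Each $E_v$ is Lipschitz on bounded sets. So $\sigma_{\min}(E_v)\ge\mu/2$ on a ball of radius $c_1\mu$ around $\iota(X)$, where $c_1>0$ does not depend on $c$.

Let $W$ lie in this ball and satisfy $f(W)\le f(\theta_0)$. Then $Z=T-\Phi(W)$ has norm at most $\sigma(T)/3\le\sigma(\Phi(W))/2$, and the range of $E_v$ is the space $\E_{\{v\}}$ of $\Phi(W)$. Lemma~\ref{lem:pl} gives
\[
\|\nabla f(W)\|^2=4\sum_v\|E_v^\top Z\|^2\ge2^{1-n}\mu^2f(W).
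\]
All these points lie in a fixed bounded set. So for a small constant $\eta=\eta_0$, a step from such a point lowers $f$ by at least $\eta\|\nabla f\|^2/2$. As long as $\theta_0,\dots,\theta_j$ lie in the ball, we get
\[
f(\theta_{j+1})\le(1-2^{-n}\eta\mu^2)f(\theta_j),\qquad
\sqrt{f(\theta_j)}-\sqrt{f(\theta_{j+1})}\ge\Omega(\mu)\,\|\theta_{j+1}-\theta_j\|.
\]
Summing the second inequality bounds the distance travelled by $O(\|X-T\|/\mu)=O(c\mu)$. For small $c$ the iterates therefore never leave the ball, and the first inequality gives the rate.
\end{proof}

\noindent{\bf The balanced objective} For $r\ge3$, the objective of \cite{fg} does not attain the optimal rate. Its regularizer vanishes when $AA^\top=S_{(1)}S_{(1)}^\top$, and likewise for $B$ and $C$. Take
\[
S=\sum_{i<r}e_i^{\otimes3}+t(e_r\otimes e_1\otimes e_2+e_2\otimes e_r\otimes e_1+e_1\otimes e_2\otimes e_r)+\epsilon t^{-3}e_r^{\otimes3}.
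\]
All three matrices $S_{(i)}S_{(i)}^\top$ equal $\mathrm{diag}(1+t^2,1+t^2,1,\dots,1,t^2+\epsilon^2t^{-6})$. Let $A=B=C$ be the square root of this matrix, padded with zero columns. Then $S(A,B,C)=T+\epsilon Y+o(\epsilon)$, where $Y=e_r^{\otimes3}$ and $\kappa(T)=\Theta(t^{-2})$. At $\epsilon=0$ only the core contributes to $J^\top Y$, and $\|J^\top Y\|=t^3$. Lemma~\ref{lem:linear}(i) gives $q_j\ge(1-2\eta t^6)^j$. As in the proof of (a), step sizes above a constant make no progress from $(1+\epsilon)T$. So this objective needs $\Omega(\kappa^3)$ steps to halve the error in the worst case.

\section{High Order Saddle Points in Every Formulation}

We now turn to the global landscape. We say that a point $\theta^*$ has \emph{order at least $p$} if
\[
f(\theta)\ge f(\theta^*)-C\,\mathrm{dist}(\theta,\theta^*)^p
\]
for some $C$ and all nearby $\theta$. This includes local minima. In a Euclidean space, a point has \emph{order at most $p$} if some direction $\Delta$ and some $c>0$ satisfy $f(\theta^*+\epsilon\Delta)\le f(\theta^*)-c\epsilon^p$ for all small $\epsilon>0$. In this section, constants may also depend on the point.

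\begin{theorem}\label{thm:order}
\emph{(a)} Let $T^*=\sum_{i<r}e_i^{\otimes k}+\frac12e_{r+1}^{\otimes k}$. In every formulation, $f_{T^*}$ has a point of value $1/4$ and order at least $n$.

\emph{(b)} There is a formulation in which, for every $T\in\V$, every point with $f_T>0$ has order at most $n$.
\end{theorem}

For third order Tucker decomposition, (b) is contained in the proof in \cite{fg}, and (a) shows that their order four is optimal. The next result shows that (a) fails as soon as $\phi$ may exceed the rank of the target.

\begin{theorem}\label{thm:extra}
For third order Tucker decomposition, there are a polynomial map $\phi$ into the tensors of multilinear rank at most $(r+1,r+1,r+1)$ and a polynomial $R\ge0$ with the following property. For every $T\in\V$, the function $f_T=\|\phi-T\|^2+R$ has compact sublevel sets, and every point with $f_T>0$ has order at most three.
\end{theorem}

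We first prove the lower bound, and then give the two constructions.

\subsection{Locating a Flat Point}

\begin{lemma}\label{lem:compare}
For $X$ near $X_0$, we have $\|X-T^*\|^2\ge\frac14-H(X)$.
\end{lemma}

\begin{proof}
Let $\Delta=X-X_0$, and let $\Delta_\star$ be its entry $(r+1,\dots,r+1)$. Then $\|X-T^*\|^2=\frac14+\|\Delta\|^2-\Delta_\star$. So it suffices to show $|H(X)-\Delta_\star|\le\|\Delta\|^2$.

We use the expansion of $H$ over edge sets $F$ from the proof of Lemma~\ref{lem:identity}. A component that contains a leaf evaluates to an entry of $X$ with an index $r+1$, and this is an entry of $\Delta$. The empty set contributes $\Delta_\star$.

Let $\Delta_{uv,i}$ be the entry with index $r+1$ on the $u$-side and index $i<r$ on the $v$-side. Since $M_{uv}^{-1}=I+O(\|\Delta\|)$, the sets of size one contribute
\[
-\sum_{\text{edges }uv}\ \sum_{i<r}\Delta_{uv,i}\Delta_{vu,i}+O(\|\Delta\|^3).
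\]
No node has degree two, so different sides have different sets of leaves. Thus all entries in the double sum are distinct, and its absolute value is at most $\frac12\|\Delta\|^2$.

If $|F|\ge2$, the components form a tree with at least three vertices. Such a tree has at least three vertices of degree at most two. A component with $m$ nodes and no leaf meets at least $3m-2(m-1)\ge3$ edges of $F$. So at least three components contain a leaf, and the contribution is $O(\|\Delta\|^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
Take a sequence $t\to0$ along which $\iota(X_t)$ converges to a point $\theta^*$. Then $\phi(\theta^*)=X_0$ and $R(\theta^*)=0$, so $f_{T^*}(\theta^*)=1/4$.

Fix a chart around $\theta^*$. By Lemmas~\ref{lem:identity} and~\ref{lem:family}, near $\iota(X_t)$ the function $H\circ\phi$ is a smooth function times a product of $n$ smooth functions that vanish at $\iota(X_t)$. So all its derivatives of order less than $n$ vanish at $\iota(X_t)$. By continuity they vanish at $\theta^*$ too. Hence $|H(\phi(\theta))|\le C\,\mathrm{dist}(\theta,\theta^*)^n$ near $\theta^*$. Lemma~\ref{lem:compare} and $R\ge0$ finish the proof.
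\end{proof}

\subsection{Adding Missing Directions on a Tree}

Part (b) follows the strategy of \cite{fg}. For trees, the absence of spurious local minima at balanced points is due to \cite{furman}. We give a short proof that keeps track of the order.

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
Let $G_{uv}$ be the $r\times r$ Gram matrix of $W_u$ flattened along its bond $uv$. Take $\phi=\Phi$ and $R=\ell^n$, where $\ell=\sum_{\text{edges}}\|G_{uv}-G_{vu}\|^2$.

Suppose first that $\ell=0$, and let $X=\Phi(W)$. Let $B_{uv}$ be the range of $G_{uv}=G_{vu}$. Each $W_u$ is supported on these subspaces, and $B_{uv}$ is exactly the span of its fibers along the bond $uv$. By induction from the leaves, the row space of $Q_{uv}$ is $B_{uv}$. Hence $X_{(uv)}$ has rank $\dim B_{uv}$, and $Q_{uv}$ has range $U_{uv}$. In particular, the homogeneous maps $\Phi$ and $\ell$ vanish together only at $W=0$. So $f_T$ has compact sublevel sets.

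Now let $W$ be a critical point with $f_T(W)>0$. The vector $\nabla\ell$ is the velocity of a family of gauge transformations, generated by $4(G_{uv}-G_{vu})$ on each edge. So it is orthogonal to the gradient of the loss, and $\nabla R=0$. Since $R$ is homogeneous, $\ell=0$. Thus $Z=T-X\ne0$, and stationarity gives $\Proj_{\{v\}}Z=0$ for all $v$.

Take a minimal connected set $\Gamma$ with $\Proj_\Gamma Z\ne0$. For an edge $uv$ inside $\Gamma$, minimality makes the matrix \eqref{eq:block} equal to $\mathrm{diag}(\Sigma,Z_{22})$ with $Z_{22}\ne0$. So $\dim B_{uv}<r$, and we can choose a unit vector $z_{uv}=z_{vu}$ orthogonal to $B_{uv}$.

Choose a product tensor $N\in\E_\Gamma$ with $\langle Z,N\rangle>0$. Write its factors as $Q_{uv}y_{uv}$ on the edges leaving $\Gamma$, and as $a_v$ at the leaves in $\Gamma$. For $v\in\Gamma$, let $\Delta_v$ be the tensor product of the vectors $z_{uv}$, $y_{uv}$ and $a_v$ that belong to $v$. Put $\Delta_v=0$ elsewhere. A term in the expansion of $\Phi(W+\epsilon\Delta)$ vanishes if some edge inside $\Gamma$ joins a factor from $\Delta$ to a factor from $W$. As $\Gamma$ is connected,
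\[
\Phi(W+\epsilon\Delta)=X+\epsilon^{|\Gamma|}N .
\]
The loss drops by $\Omega(\epsilon^{|\Gamma|})$, while $R=O(\epsilon^{2n})$. So $W$ has order at most $n$, and the same is clear for points that are not critical. It follows that $\min f_T=0$, so a valid $\iota$ exists.
\end{proof}

\subsection{Using One Extra Unit of Rank}

We add a rank one term to the model, together with a regularizer that moves whatever this term has learned into the Tucker part. The term is then zero at every second order stationary point, where it supplies a direction of third order improvement.

The variables are $S\in\R^{r\times r\times r}$ and, for $i=1,2,3$, $A_i\in\R^{r\times d}$, $a_i\in\R^d$ and $u_i\in\R^r$. Define
\begin{align*}
\phi&=S(A_1,A_2,A_3)+a_1\otimes a_2\otimes a_3, &
\rho&=\sum_i\big(\|a_i\|^2+\|a_i-A_i^\top u_i\|^2\big),\\
D_i&=A_iA_i^\top-S_{(i)}S_{(i)}^\top-u_iu_i^\top-I, &
\ell&=\sum_i\|D_i\|^2,
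\end{align*}
and let $R=\rho^2+\ell^2$.

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
On a sublevel set, the homogeneous maps $a_i$, $A_i^\top u_i$, $S(A_1,A_2,A_3)$ and $D_i+I$ are bounded. At a common zero of these maps, $u_i$ and the columns of $S_{(i)}$ lie in the column space of $A_i$. This forces $u_i=0$ and $S=0$, and then $A_i=0$. So the only common zero is the origin, and sublevel sets are compact.

It remains to treat points with zero gradient and positive semidefinite Hessian, since all other points have order at most two. Let $h=\|\phi-T\|^2+\rho^2$.

\medskip\noindent{\bf The factors have full rank} The function $h$ is invariant under $(A_i,S_{(i)},u_i)\mapsto(gA_i,g^{-\top}S_{(i)},g^{-\top}u_i)$, and $\nabla\ell$ is a velocity of these transformations. So $\nabla h\perp\nabla\ell$, and both gradients vanish. In particular $D_iA_i=0$ and $D_iu_i=0$. Since $D_i$ is negative definite on $\ker A_i^\top$, it is negative semidefinite with range $\ker A_i^\top$. The equation $\langle\nabla_S\ell,S\rangle=0$ reads $\sum_i\langle D_i,S_{(i)}S_{(i)}^\top\rangle=0$, so it gives $D_iS_{(i)}=0$.

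Suppose $y\in\ker A_i^\top$ is a unit vector. Then $y^\top S_{(i)}=0$, $y^\top u_i=0$ and $D_iy=-y$. Add $\epsilon yx^\top$ to $A_i$, where $x$ is a unit vector in $\ker A_i$. This fixes $h$ and lowers $\ell$ by $2\epsilon^2-\epsilon^4$, contradicting the condition on the Hessian. Hence every $A_i$ has rank $r$, and $\ell=0$. From now on the term $\ell^2$ is $O(\epsilon^4)$ along any line.

\medskip\noindent{\bf The extra term vanishes} Suppose $\rho>0$, and put $b=a_1-A_1^\top u_1$. Stationarity in $u_1$ gives $A_1b=0$. Let $U$ be the column space of $T_{(1)}$, and let $P$ project onto $U^\perp$. Multiplying $A_1^\top$ and $a_1$ by $I-\epsilon P$ changes $h$ at the rate
\[
-2\|P\phi_{(1)}\|^2-4\rho\big(\|Pa_1\|^2+\|Pb\|^2\big),
\]
which must be zero. So $U$ contains $a_1$, $b$ and the columns of $\phi_{(1)}$. It therefore contains the columns of $A_1^\top N$, where $N=[\,S_{(1)}(A_2\otimes A_3),\ u_1\,]$. These columns are orthogonal to $b$.

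If $b\ne0$, then $N$ has rank less than $r$, because $\dim U\le r$. Take a unit vector $y$ with $y^\top N=0$. Add $\epsilon yb^\top$ to $A_1$ and $\gamma\epsilon y$ to $u_1$. This fixes $\phi$ and changes $\rho$ by
\[
-\epsilon^2\big(2\gamma\|b\|^2-\gamma^2\|A_1^\top y\|^2\big)+O(\epsilon^4).
\]
For small $\gamma>0$ this is a second order decrease, which is impossible. So $b=0$, and by symmetry $a_i=A_i^\top u_i$ for all $i$.

Some $a_i$ is nonzero, since $\rho>0$. Multiply this $a_i$ and $u_i$ by $1-\epsilon$, and add $\epsilon\,u_1\otimes u_2\otimes u_3$ to $S$. This fixes $\phi$ and lowers $\rho$ to first order, a contradiction. Hence $\rho=0$.

\medskip\noindent{\bf Escaping} If $f_T>0$, then $\phi\ne T$. Choose vectors $x_i$ with $\langle T-\phi,x_1\otimes x_2\otimes x_3\rangle>0$, and set $a_i=\epsilon x_i$. The loss drops by $\Omega(\epsilon^3)$, while $R=O(\epsilon^4)$.
\end{proof}

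\section{Conclusion}

We showed that two costs of local search for Tucker decomposition come from the set of low rank tensors itself. Over all formulations, the best local convergence time of gradient descent is $\Theta(\kappa^{3/2})$ and the best order of saddle points is four. Several questions remain. Our two upper bounds use different objectives, and we do not know whether one objective attains both. Theorem~\ref{thm:rate}(a) concerns constant step sizes and worst case warm starts, so it leaves open what can be gained from a well chosen random initialization. It would also be interesting to determine the optimal exponent of $\kappa$ when the rank of the model exceeds the rank of the target.

\end{document}
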